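\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{cor}{Corollary}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}

\title[Sharp bounds under interval-wise energy constraints]{Sharp Cost and Horizon Bounds for Receding Horizon Control under Interval-Wise Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a receding horizon strategy for systems whose input energy is capped on prescribed time intervals, and we determine how far ahead it must look. For the $\beta$-stabilizable systems of Arvelo and Martins, with intervals of length $N$, it reduces the horizon from $2N$ to $N$ and has a cost constant that never exceeds theirs. For $N\ge2$ and $\beta>0$, the horizon and the constant are both optimal over that class. If the system is locally cost controllable and the initial state can be handled with energy $\delta$ to spare, a terminal energy reserve makes the horizon independent of the lengths of the intervals. For nonlinear systems, small $\delta$ and long intervals, we find the exact worst-case horizon, which has order $1/\delta$. For linear systems with convex input constraints, order $1/\sqrt{\delta}$ suffices, and the cost approaches the constrained optimum exponentially on that time scale. This order is optimal when time-varying systems are allowed.
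\end{abstract}

\maketitle

\section{INTRODUCTION}

We study receding horizon control (RHC) under interval-wise total energy constraints (ITEC): on each of a given family of time intervals, the input may spend at most $C$ units of energy. A plant that runs on a battery overnight is the standard example. A night may last many more sampling periods than an online optimization can cover, so it matters whether the controller has to see the end of the interval, and what is lost if it does not.

The problem was posed by Arvelo and Martins \cite{AM}, for free and constrained intervals of length $N$ that alternate. Their strategy has horizon $2N$, so that it covers a constrained interval completely. Under a hypothesis called $\beta$-stabilizability, with cost constant $\sigma$, they obtain asymptotic stability and the cost bound
\begin{equation}\label{old}
\frac{1+\beta}{1-\beta}\,\sigma\|x(0)\|^2 .
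\end{equation}
They leave its tightness open. We improve their theorem in three ways.

First, under the same hypothesis, horizon $N$ suffices, and the constant in (\ref{old}) can be replaced by
\begin{equation}\label{Kstar}
K^*=\frac{1+b}{1-ab}\,\sigma,\qquad a=\min\{1,\sigma\},\qquad b=\min\Big\{\beta,\frac{\sigma^N}{(1+\sigma)^{N-1}}\Big\}.
\end{equation}
For $\sigma=2$, $\beta=0.9$ and $N=8$, it drops from $38$ to about $2.53$. If $N\ge2$ and $\beta>0$, no controller guarantees a smaller constant over the class, and no strategy with horizon $N-1$ stabilizes the whole class.

Second, suppose only that the cost is quadratically bounded near the origin, and that some input of finite cost leaves energy $\delta>0$ unused in every interval. Then a horizon of order $1/\delta$ suffices, whatever the intervals are. For small $\delta$ and long intervals, our threshold is exactly the smallest horizon for which any strategy can give this guarantee.

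Third, if in addition the system is linear and the input set is closed and convex, a horizon $D$ of order $1/\sqrt\delta$ suffices. With horizon $H\ge D$, the closed loop respects the ITEC and costs at most $1+2^{2-\lfloor H/D\rfloor}$ times the constrained infinite horizon optimum. The order $1/\sqrt\delta$ cannot be improved for time-varying linear systems.

Our strategy is built from known parts. Terminal costs and sets are surveyed in \cite{MRRS}, and contractive constraints are studied in \cite{YP,KM}. The final time is a decision variable in \cite{MM}, and Alamir \cite{Al} combines this with a terminal penalty in place of a contractive constraint. Cyclic horizons with finite-step terminal conditions appear in \cite{KF,LS}, and in \cite{WMA}, where the terminal set depends on the level of a communication resource. The upper bound (\ref{Kstar}) joins these ideas to the tail estimate of \cite{TMT}. The main contribution there is its optimality.

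Without an energy budget, suboptimality bounds that decay exponentially in the horizon are known, both for nonlinear systems \cite{TMT,GPSW,KZG} and for time-varying linear ones \cite{Lin}. They do not cover the ITEC, because replacing the tail of a trajectory by a stabilizing input may overdraw the budget. The closest applicable method is the counting argument of \cite{LASC,BGW}, which finds one small state along a trajectory of bounded cost. It leads to the order $1/\delta$, and we use it for nonlinear systems. To our knowledge, the matching lower bound and the square-root law for linear systems are new. The latter comes from averaging over many switching times with a cosine weight. Averaging of plans is familiar in online optimization \cite{LLWA}, the weight is suggested by the IMS localization formula \cite{CFKS}, and the passage to exponential decay is a hole-filling argument \cite{Wid}. The horizon lower bounds use the adversary method of online algorithms.

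Section \ref{secprob} states the problem and Section \ref{secbeta} the hypotheses. Section \ref{secalg} contains the strategy and its guarantees, and Section \ref{secex} the examples that show their sharpness. Section \ref{seccon} concludes. Two lemmas are proved in the appendix.

\section{PROBLEM STATEMENT}\label{secprob}

Consider the system
\begin{equation}\label{dyn}
x(k+1)=\phi_k(x(k),u(k)),\qquad u(k)\in\U,
\end{equation}
where $x(k)\in\mathbb{R}^n$, $0\in\U\subseteq\mathbb{R}^m$ and $\phi_k(0,0)=0$. All input sequences take values in $\U$. A \emph{schedule} is a family $\mathcal I$ of disjoint intervals of nonnegative integers, of any lengths. Given $C>0$, an input is \emph{admissible} if
\begin{equation}\label{itec}
E_I(u):=\sum_{k\in I}\|u(k)\|^2\le C\qquad\text{for all }I\in\mathcal I.
\end{equation}
For a finite sequence, the sum runs over the times at which it is defined. The \emph{periodic schedule} of \cite{AM} consists of the intervals $[(2p-1)N,\,2pN-1]$, $p\ge1$. The cost of the first $t$ steps is
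\[
J_t(u)=\sum_{j=1}^{t}\big(\|x(j)\|^2+\|u(j-1)\|^2\big),
\]
and $V(x(0))$ is the infimum of $J_\infty$ over admissible inputs. The cost of a segment that starts at a later time is defined in the same way, and its \emph{energy} is the sum of its terms $\|u(j)\|^2$.

As in \cite{AM}, feasible finite horizon problems are taken to have minimizers. This holds if each $\phi_k$ is continuous and $\U$ is closed, which is the case in all our examples.

For the lower bounds we must say what a horizon is. The \emph{prediction} at time $k$ consists of $x(k)$ and the map that sends each sequence in $\U^H$ to the states $x(k+1),\dots,x(k+H)$ it would produce. A \emph{strategy with horizon $H$} is any deterministic rule that computes $u(k)$ from the predictions at times $0,\dots,k$. It may know $\U$, the schedule and all constants in the hypotheses, and its memory and computing power are unlimited. It \emph{fails} if its input is not admissible or $x(k)\not\to0$.

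\section{$\beta$-STABILIZABILITY AND ENERGY MARGINS}\label{secbeta}

Let $B=\{x:\|x\|\le R\}$. The ball in \cite{AM} is open; that case is covered by applying our results to the closed balls inside it.

\begin{mydef}[\cite{AM}]\label{defbeta}
Let $0\le\beta<1$ and $\sigma>0$. A time-invariant system is \emph{$\beta$-stabilizable} in $B$ if from every $x\in B$ there are two input sequences of length $N$, each of cost at most $\sigma\|x\|^2$, such that
\begin{enumerate}
\item[(i)] the first gives $\|x(N)\|^2\le\beta\|x\|^2$;
\item[(ii)] the second gives $\|x(N)\|^2\le\|x\|^2$ and has energy at most $C$.
\end{enumerate}
\end{mydef}

For horizons unrelated to $N$ we use a condition that mentions neither contraction nor $C$.

\begin{mydef}\label{defcc}
Let $0<\eta\le\sigma$. The system is \emph{$(\sigma,\eta)$-controllable} over $H$ steps if, from every $x\in B$ and every initial time, some input sequence of length $H$ has cost at most $\sigma\|x\|^2$ and energy at most $\eta\|x\|^2$.
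\end{mydef}

For $\eta=\sigma$ the energy bound is automatic, and this is the usual local cost controllability \cite{BGW}. It then follows from Definition \ref{defbeta} for every $H\le N$.

\begin{mydef}\label{defref}
A \emph{reference with margin} $\delta\in(0,C]$ is an input $\bar u$ on $[0,H-1]$, applied from $x(0)$, with $E_I(\bar u)\le C-\delta$ for all $I\in\mathcal I$. We denote its trajectory by $\bar x$, and let $J$ and $X$ be any positive numbers with
\[
J_H(\bar u)\le J,\qquad \sum_{j=1}^H\|\bar x(j)\|^2\le X .
\]
\end{mydef}

An infinite input with finite cost and margin $\delta$ supplies references for all $H$, with the same $J$ and $X$. The state $x(0)$ need not lie in $B$. The reference appears only in the analysis, and the controller does not know it.

\section{HORIZON CONTROL WITH AN ENERGY RESERVE}\label{secalg}

When a plan ends inside a constrained interval, some energy has to be left for later. We reserve an amount proportional to the squared norm of the final state, and let the optimization choose the final time.

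\begin{alg}\label{algo}{\bf RHC with an energy reserve.}
The data are a horizon $H$, a set $\T$ of final times, weights $K_t$ and a coefficient $L\ge0$. Start with $k=0$.
\begin{enumerate}
\item Measure $x(k)$. Over $t\in\T\cap(k,k+H]$ and $u(k),\dots,u(t-1)$, minimize
\[
\sum_{j=k+1}^{t}\big(\|x(j)\|^2+\|u(j-1)\|^2\big)+K_t\|x(t)\|^2
\]
subject to (\ref{dyn}) and
\begin{equation}\label{res}
x(t)\in B,\qquad \sum_{j\in I,\ j<t}\|u(j)\|^2+L\|x(t)\|^2\,\mathbf 1_{\{\sup I\ge t\}}\le C\quad(I\in\mathcal I).
\end{equation}
The inputs before time $k$ are those already applied.
\item Apply the optimal $u(k)$, increase $k$ by one and repeat.
\end{enumerate}
\end{alg}

We use two tunings.
\begin{enumerate}
\item[(A)] For a $\beta$-stabilizable system with the periodic schedule, take $H=N$, $\T=\{0,N,2N,\dots\}$ and $L=0$. Take $K_t=K^*$ if $t/N$ is even, and $K_t=\sigma(1+a)/(1-ab)$ if it is odd.
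\item[(B)] For a system that is $(\sigma,\eta)$-controllable over $H>\sigma$ steps, with any schedule, let $\T$ contain all times and take
\[
K_t=K=\frac{\sigma H}{H-\sigma},\qquad L=\frac{\eta H}{H-\sigma+\eta}.
\]
\end{enumerate}

We say that the algorithm \emph{stabilizes} $x(0)$ if all its problems are feasible, its input is admissible, $x(k)\to0$, and the origin is stable in the sense of Lyapunov. Its infinite horizon cost is denoted by $G$. The following three theorems are the main results.

\begin{thm}\label{thm1}
For a $\beta$-stabilizable system with the periodic schedule, Algorithm \ref{algo} with tuning (A) stabilizes every $x(0)\in B$ at an exponential rate, and
\[
G\le K^*\|x(0)\|^2 .
\]
\end{thm}

\begin{thm}\label{thm2}
Let the system be $(\sigma,\eta)$-controllable over $H>\sigma$ steps, with any schedule, and let $x(0)$ have a reference with margin $\delta$ and $X\le HR^2$. If
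\begin{equation}\label{thr}
H\ge\sigma-\eta+\frac{\eta X}{\delta},
\end{equation}
then Algorithm \ref{algo} with tuning (B) stabilizes $x(0)$, and $G\le J+\sigma X/(H-\sigma)$.
\end{thm}

\begin{thm}\label{thm3}
Let each $\phi_k$ be linear and let $\U$ be closed and convex. Let the system be $(\sigma,\eta)$-controllable over $H$ steps, with $\sigma\ge1$ and any schedule, and let $x(0)$ have a reference with margin $\delta$. If $D$ is an integer with
\begin{equation}\label{D}
H\ge D\ge16\sqrt{\sigma^2+\frac{\sigma\eta J}{\delta}}+\frac{J}{R^2},
\end{equation}
then Algorithm \ref{algo} with tuning (B) stabilizes $x(0)$, and
\begin{equation}\label{near}
G\le\big(1+2^{\,2-\lfloor H/D\rfloor}\big)\,V(x(0)).
\end{equation}
\end{thm}

The optimum in (\ref{near}) is the one with the full budget $C$. Each step of the algorithm in Theorem \ref{thm3} solves at most $H$ convex programs.

The proofs rest on two lemmas. The first reduces everything to finding one good plan at time $0$. Let $\Gamma_k$ be the optimal value at time $k$.

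\begin{lem}\label{lem1}
With either tuning, the following hold.
\begin{enumerate}
\item[(a)] If $k\in\T$ and (\ref{res}) holds for $t=k$, then the problem at time $k$ is feasible and $\Gamma_k\le K_k\|x(k)\|^2$.
\item[(b)] If the problem at time $0$ is feasible, then the algorithm stabilizes $x(0)$, $G\le\Gamma_0$, and
\begin{equation}\label{dec}
\Gamma_{k+1}\le\Gamma_k-\|x(k+1)\|^2-\|u(k)\|^2\qquad(k\ge0).
\end{equation}
\end{enumerate}
\end{lem}

The second lemma is the source of the square root. Switching to a stabilizing input at the best of $M$ times gives an error of order $1/M$. For a linear system, spreading the switch over all $M$ times gives $1/M^2$.

\begin{lem}\label{lem2}
Let the system be as in Theorem \ref{thm3}, and put $\mu=\sigma/\eta$. Let $u$ be any input on $[0,H-1]$, with trajectory $x$. For integers $0\le s<e\le H$ and $M\ge1$, put
\[
Y=\sum_{j=s+1}^{e}\|x(j)\|^2,\qquad \Delta=\frac{75\sigma^2Y}{M^2},
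\]
and suppose that $e-s\ge M+2\sigma+Y/R^2$. Then there are $t\in(s,e]$ and an input $\tilde u$ on $[0,t-1]$ whose trajectory from $x(0)$ satisfies $\tilde x(t)\in B$ and
\begin{align}
J_t(\tilde u)+2\sigma\|\tilde x(t)\|^2&\le J_e(u)+\Delta,\label{l2a}\\
E_I(\tilde u)+2\eta\|\tilde x(t)\|^2&\le E_I(u)+\Delta/\mu\qquad(I\in\mathcal I).\label{l2b}
\end{align}
\end{lem}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemma \ref{lem1} gives stabilization and $G\le\Gamma_0\le K^*\|x(0)\|^2$. Let $k$ be a positive multiple of $N$, and let $\bar K$ be the larger of the two weights. The plan made at time $k-1$ ends at $k$, so Lemma \ref{lem1}(a) applies at $k$. With (\ref{dec}) we get
\[
\Gamma_k\le\bar K\|x(k)\|^2\le\bar K(\Gamma_{k-N}-\Gamma_k).
\]
Thus $\Gamma_k\le\frac{\bar K}{1+\bar K}\Gamma_{k-N}$. Since $\|x(j)\|^2\le\Gamma_k$ for $j>k$, the decay is exponential.
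\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Choose $t\in[1,H]$ with $\|\bar x(t)\|^2\le X/H\le R^2$, and stop the reference at $t$. The reserve is at most $LX/H=\eta X/(H-\sigma+\eta)$, which is at most $\delta$ by (\ref{thr}). So this plan is feasible, and its value is at most $J+KX/H$. Now apply Lemma \ref{lem1}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $\kappa=J/(\mu\delta)$ and $M=\lceil13\sigma\sqrt{1+\kappa}\,\rceil$. Since $\sigma\ge1$, (\ref{D}) gives $D\ge M+2\sigma+J/R^2$. Hence Lemma \ref{lem2} applies to every window of length $D$ with $Y\le J$, and
\begin{equation}\label{half}
\Delta\le\frac{Y}{2(1+\kappa)} .
\end{equation}
Also $H\ge2\sigma$, so $K\le2\sigma$ and $L\le2\eta$. The functions $J_H$ and $E_I$ are convex.

Let $u^*$ minimize $J_H$ over admissible inputs, with trajectory $x^*$ and value $V_H$. Then $V_H\le\min\{J,V(x(0))\}$. Put $q=\lfloor H/D\rfloor$, and for $1\le i\le q$ let $Y_i$ be the sum of $\|x^*(j)\|^2$ over the window $(i-1)D<j\le iD$.

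We first show that $Y_{i+1}\le Y_i/2$ for $i<q$. Apply Lemma \ref{lem2} to $u^*$ on window $i$, and continue from $\tilde x(t)$ until time $H$ with the input of Definition \ref{defcc}. The resulting input $\hat u$ satisfies
\[
J_H(\hat u)\le V_H-Y_{i+1}+\Delta,\qquad E_I(\hat u)\le C+\Delta/\mu .
\]
For $\nu=\Delta/(\mu\delta)$, the input $(\hat u+\nu\bar u)/(1+\nu)$ is admissible by convexity. Optimality of $u^*$ gives
\[
(1+\nu)V_H\le V_H-Y_{i+1}+\Delta+\nu J .
\]
As $\nu J=\kappa\Delta$, we obtain $Y_{i+1}\le(1+\kappa)\Delta\le Y_i/2$. Consequently $Y_q\le2^{1-q}V_H$.

Next we make room for the reserve. Put $\lambda=Y_q/J\in[0,1]$ and $u=(1-\lambda)u^*+\lambda\bar u$. Then
\[
J_H(u)\le V_H+Y_q,\qquad E_I(u)\le C-\lambda\delta .
\]
On window $q$, the trajectory of $u$ has $Y\le(1-\lambda)Y_q+\lambda J\le\min\{2Y_q,J\}$. Apply Lemma \ref{lem2} to $u$ on this window. By (\ref{half}),
\[
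\Delta\le Y_q,\qquad \Delta/\mu\le Y_q/(\mu\kappa)=\lambda\delta .
\]
So (\ref{l2b}) shows that $\tilde u$ is feasible at time $0$, and (\ref{l2a}) gives
\[
\Gamma_0\le V_H+2Y_q\le(1+2^{2-q})V_H .
\]
Lemma \ref{lem1}(b) finishes the proof.
\end{proof}

For linear systems, the hypothesis of \cite{AM} already supplies the margin.

\begin{cor}\label{cor1}
Let a linear system with closed convex $\U$ be $\beta$-stabilizable with $\sigma\ge1$. Put $\eta=\min\{\sigma,C/R^2\}$, and consider either of the following cases:
\begin{enumerate}
\item[(a)] the periodic schedule, $x(0)\in B$ and $D=\lceil24\sigma\rceil$;
\item[(b)] any schedule, $\|x(0)\|<R$ and $D=\big\lceil17\sigma/\sqrt{1-\|x(0)\|^2/R^2}\,\big\rceil$.
\end{enumerate}
If $D\le H\le N$, then Algorithm \ref{algo} with tuning (B) stabilizes $x(0)$ and satisfies (\ref{near}).
\end{cor}

\begin{proof}
For $0\ne x\in B$, take sequence (ii) of Definition \ref{defbeta} at $Rx/\|x\|$ and multiply it by $\|x\|/R$. From $x$, it has cost at most $\sigma\|x\|^2$ and energy at most $\eta\|x\|^2$. This verifies Definition \ref{defcc}. For $x(0)\ne0$ it also gives a reference with $J=\sigma R^2\xi$, where $\xi=\|x(0)\|^2/R^2$; the case $x(0)=0$ follows from Lemma \ref{lem1}. In case (a) the first $H$ steps are unconstrained, so $\delta=C$ and the right side of (\ref{D}) is at most $(16\sqrt2+1)\sigma$. In case (b) take $\delta=C(1-\xi)$. The right side is then at most $16\sigma/\sqrt{1-\xi}+\sigma$.
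\end{proof}

These values of $D$ do not depend on $N$, $C$, $\beta$ or the dimension.

\section{WORST-CASE EXAMPLES}\label{secex}

We now show that the bounds above are properties of the problem, and not only of Algorithm \ref{algo}. The systems in parts (a)--(c) below are smooth, planar and time-invariant, with finite input sets.

\begin{thm}\label{thm4}
In (a) and (b), fix $N\ge2$, $0<\beta<1$ and $\sigma,C>0$, and use the periodic schedule.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ and all large $R$, some $\beta$-stabilizable system has a state with $\|x(0)\|=R$ and $V(x(0))\ge(K^*-\varepsilon)R^2$.
\item[(b)] For all large $R$, every strategy with horizon $N-1$ fails for some $\beta$-stabilizable system and some $x(0)\in B$.
\end{enumerate}
In (c) and (d), fix $R>0$ and $H>\sigma\ge\eta>0$.
\begin{enumerate}
\item[(c)] Let $0<X\le HR^2$ and $0<\delta<C$, and suppose that (\ref{thr}) is false. If the schedule has a sufficiently long interval starting at $0$, then every strategy with horizon $H$ fails for some system and initial state that satisfy all the other hypotheses of Theorem \ref{thm2}.
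\item[(d)] Let $J,\delta>0$ and $H\le\frac19\sqrt{\sigma\eta J/\delta}$, and let some interval of the schedule contain $[0,2H-1]$. There are $C$ and a box $\U$ for which every strategy with horizon $H$ fails on a periodic linear system that is $(\sigma,\eta)$-controllable over $H$ steps, from a state that has a reference with margin $\delta$ and cost at most $J$.
\end{enumerate}
In (c) and (d) the reference extends to infinite time with the same bounds.
\end{thm}

In particular, for $N\ge2$ and $\beta>0$, the bound (\ref{old}) is tight exactly when $\sigma\ge1$ and $\beta\le\sigma^N/(1+\sigma)^{N-1}$.

We describe the first three examples by finite diagrams. A diagram has nodes $v$ with prescribed \emph{sizes} $\|v\|^2>0$, and a transition rule $f(v,u)$ whose values are nodes or the origin. The set $\U\subset\mathbb R$ consists of $0$ and the inputs mentioned. Every transition not listed leads to a \emph{trap}, a node of norm $2R$ that cannot be left.

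To realize a diagram, place its nodes on distinct rays in $\mathbb R^2$. Surround them by small disjoint discs, each missing the origin and the other rays, and missing $B$ if its node is outside $B$. Choose smooth $\chi_v$ with values in $[0,1]$, supported in the disc of $v$, with $\chi_v(v)=1$. Set
\[
\phi(x,u)=\sum_v\chi_v(x)f(v,u),
\]
interpolating $f$ polynomially in $u$. From a node, the system follows the diagram. From a point in the disc of $v$, each later state is a multiple, by a factor in $[0,1]$, of the state reached from $v$ with the same input. All other points move to the origin. So if Definition \ref{defbeta} or \ref{defcc} holds at the nodes in $B$, strictly in each inequality that involves $\|x\|$, then it holds throughout $B$ once the discs are small enough.

\begin{proof}[Proof of Theorem \ref{thm4}(a)]
Take positive numbers $\sigma'<\sigma$, $\beta'<\beta$ and $a'<\min\{1,\sigma'\}$, and put $\rho=\sigma'/(1+\sigma')$ and $b'=\min\{\beta',\sigma'\rho^{N-1}\}$. Choose them, and an integer $d$, so that
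\[
\sigma'(1+b')\sum_{i=0}^{d-1}(a'b')^i\ge K^*-\varepsilon .
\]
The diagram has blocks $i=0,\dots,d$. With $w=(a'b')^iR^2$, block $i$ has nodes $p_0,\dots,p_N$, $y_1,\dots,y_{N-1}$ and $z_1,\dots,z_{N-1}$, of sizes
\begin{gather*}
\|p_j\|^2=\rho^jw\quad(j\ne1,N),\qquad \|p_1\|^2=(\rho+\sigma'\rho^{N-1}-b')w,\qquad\|p_N\|^2=b'w,\\
\|y_j\|^2=\frac{(\sigma'-a')b'w}{N-1},\qquad\|z_j\|^2=C/\sigma' .
\end{gather*}
Input $0$ moves along each of the three chains. It takes $y_{N-1}$ to $p_0$ of the next block (to the origin if $i=d$), and $z_{N-1}$ to the trap. At $p_N$, input $\sqrt C$ leads to $y_1$ and input $-\sqrt C$ leads to $z_1$. At every $y_j$ and $z_j$, input $\sqrt C$ leads to the origin.

Since $\sum_{l>j}\rho^l=\sigma'\rho^j$, we have $\sum_{l=j+1}^N\|p_l\|^2\le\sigma'\|p_j\|^2$ for $j<N$, with equality for $j=0$. For large $R$, the following sequences therefore satisfy Definition \ref{defbeta} with the required strictness.
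\begin{itemize}
\item From $p_j$ with $j<N$, go to $p_N$ and, if $j\ge1$, on to $z_j$. The energy is at most $C$, the cost is at most $\sigma'\|p_j\|^2+C+NC/\sigma'$, and the final size is $b'w$ or $C/\sigma'$. This serves for both (i) and (ii).
\item From $p_N$, go through $z_1$ to the origin for (i). For (ii), follow the $y$-chain. This has energy $C$, cost at most $\sigma'\|p_N\|^2+C$ and final size at most $a'\|p_N\|^2$.
\item From $y_j$ or $z_j$, go to the origin at cost $C$.
\end{itemize}

Start at $p_0$ of block $0$. An admissible input of finite cost reaches $p_N$ just as a constrained interval begins, and spends the whole budget on leaving it. Its next $N-1$ values are zero, so it must have chosen the $y$-chain. The same happens in every block. Each block $i<d$ thus costs at least $\sigma'(1+b')(a'b')^iR^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(b)]
Fix $0<q<\min\{\beta,\sigma/(2N)\}$, and take $R$ so large that $2C<\sigma q^{N+1}R^2$. Use a chain $p_0,\dots,p_N$ with $\|p_j\|^2=q^jR^2$, and two chains labeled $\pm$, each with $N-1$ nodes of size $q^{N+1}R^2$. Input $0$ moves along chains. At $p_N$, input $\pm\sqrt C$ leads to the first node of chain $\pm$. At any node of these two chains, input $\sqrt C$ leads to the origin. For a hidden sign $s$, input $0$ takes the last node of chain $s$ to the origin and the last node of chain $-s$ to the trap.

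From $p_j$, the route through chain $s$ has energy at most $C$. Over $N$ steps, its cost is at most $Nq\|p_j\|^2+C<\sigma\|p_j\|^2$ and its final size is at most $q\|p_j\|^2$. The nodes of the chains $\pm$ reach the origin at cost $C$. So both systems are $\beta$-stabilizable.

From $x(0)=p_0$, the predictions with horizon $N-1$ at times $0,\dots,N$ do not depend on $s$. If the strategy enters one of the two chains, let $s$ be the other one. To avoid the trap it must then spend $2C$ during $[N,2N-1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(c)]
As (\ref{thr}) is false, we can choose $0<\eta'<\eta$ and $\eta'<\sigma'<\sigma$ with $\eta'X/(H-\sigma'+\eta')>\delta$. Put $w_1=X/H$ and $w_{i+1}=(\sigma'-\eta')w_i/H$. Summing the geometric series, we find $d$ with $\eta'\sum_{i=1}^dw_i>\delta$. Let an interval of the schedule contain $[0,dH]$.

The diagram has a root $x(0)$ outside $B$ and levels $1,\dots,d$. Level $i$ consists of two chains labeled $\pm$, each with $H$ nodes of size $w_i$. Input $0$ moves along chains. For a hidden sign $s_i$, it takes the last node of chain $s_i$ to the origin and the last node of the other chain to the trap. At the root, input $\pm\sqrt{C-\delta}$ leads to the first node of chain $\pm$ of level $1$. At any node of level $i$, input $\pm\sqrt{\eta'w_i}$ leads to the first node of chain $\pm$ of level $i+1$, or to the origin if $i=d$.

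From level $i$, this last move followed by zeros has energy $\eta'w_i$, and its cost over $H$ steps is at most $\eta'w_i+Hw_{i+1}=\sigma'w_i$. So Definition \ref{defcc} holds. The route from the root through chain $s_1$ reaches the origin with energy $C-\delta$ and state cost $X$. This is the reference.

When a strategy decides to enter level $i$, none of its predictions has included a transition out of the last nodes of levels $i,\dots,d$. Its decision is thus independent of $s_i,\dots,s_d$. We may therefore define $s_1,s_2,\dots$ in turn, each opposite to the chain the strategy enters. To avoid the trap, it must leave every level by a nonzero input, at most $H$ steps after the input with which it entered. During $[0,dH]$ it then spends at least $C-\delta+\eta'\sum_{i=1}^dw_i>C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(d)]
For $i=1,2$, consider the $2H$-periodic dynamics
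\[
x_i(k+1)=\Lambda_{i,k}\big(x_i(k)+g_ku_i(k)\big).
\]
For $0\le k<2H-1$, let $\Lambda_{i,k}=1$ and $g_k=g:=(\eta(1+\sigma))^{-1/2}$. For $k=2H-1$, let $g_k=\eta^{-1/2}$, let $\Lambda_{s,k}=\Lambda\ge2$ for a hidden index $s$, and let the other multiplier be $0$. Put $c^2=J/(5H)$ with $c>0$, and
\[
x(0)=(c,c),\qquad E_0=\frac{c^2}{(2H+\sigma)g^2},\qquad C=E_0+\delta .
\]
Let $\U$ be a bounded box containing all $u$ with $\|u\|^2\le\max\{C,\eta R^2\}$.

Use the feedback $u=-x/((1+\sigma)g)$, except at the last step of a period, where $u=-x/g_k$. At every step,
\[
(\sigma/\eta)\|u(k)\|^2+(1+\sigma)\|x(k+1)\|^2=\sigma\|x(k)\|^2 .
\]
Summing verifies Definition \ref{defcc}. Next, $\sum_{k<2H}g_k^2=(2H+\sigma)g^2$. So an input with $u_s(k)$ proportional to $-g_k$ on the first period, and zero otherwise, gives $x(2H)=0$ with energy $E_0$. Both coordinates stay in $[0,c]$, so its cost is at most $4Hc^2+E_0\le5Hc^2=J$. This is the reference.

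The inputs of a strategy at times $0,\dots,H-1$ do not depend on $s$. Let $s$ be a coordinate on which they spend the least energy, say $e_1$. Let $e_2$ be the energy then spent on $s$ during $[H,2H-1]$. The total energy $E$ of the first period is at least $2e_1+e_2$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{k<2H}g_ku_s(k)\Big|\le g\sqrt{He_1}+g\sqrt{(H+\sigma)e_2}\le g\sqrt{(3H/2+\sigma)E}.
\]
Since $\U$ is bounded, the sum of $g_ku_s(k)$ over any period has modulus at most some $Z$ independent of $\Lambda$. If $|x_s(2H)|>2Z$, then $|x_s|$ increases from period to period. Convergence therefore requires $|c+\sum_{k<2H}g_ku_s(k)|\le2Z/\Lambda$. For $\Lambda>2Z/c$, this forces
\[
E\ge\frac{(c-2Z/\Lambda)^2}{(3H/2+\sigma)g^2}.
\]
As $\Lambda\to\infty$, the right side minus $E_0$ tends to
\[
\frac{c^2\eta(1+\sigma)H/2}{(3H/2+\sigma)(2H+\sigma)}>\frac{c^2\eta\sigma}{15H}=\frac{\sigma\eta J}{75H^2}>\delta .
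\]
So for one large $\Lambda$, independent of the strategy, convergence forces $E>C$.
\end{proof}

\section{CONCLUSION}\label{seccon}

For $N\ge2$ and $\beta>0$, the shortest horizon that stabilizes all $\beta$-stabilizable systems is $N$, and the best cost constant is $K^*$. With local cost controllability and an energy margin $\delta$, the horizon no longer has to cover a constrained interval. As $\delta\to0$, its worst-case length has order $1/\delta$ for nonlinear systems and $1/\sqrt\delta$ for time-varying linear systems with convex input sets. We have not optimized the numerical constants in the linear case, and we claim no lower bound for time-invariant linear systems. Disturbances and imperfect state information remain to be treated.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{lem1}]
(a) Write $w=\|x(k)\|^2$.

\emph{Tuning (A).} We first show that $\beta$ can be replaced by $b$ in Definition \ref{defbeta}(i). Take an input that minimizes the $N$-step cost from $x(k)$ subject only to (\ref{dyn}). Let $T_j$ be its cost after the first $j$ steps, so that $T_0\le\sigma w$. For $1\le j<N$ we have $T_j\le\sigma\|x(k+j)\|^2$. This follows from optimality if $x(k+j)\in B$, and from $T_j\le\sigma R^2$ otherwise. Hence
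\[
T_{j-1}\ge T_j+\|x(k+j)\|^2\ge(1+1/\sigma)T_j,
\]
and $\|x(k+N)\|^2\le T_{N-1}\le\sigma^N(1+\sigma)^{1-N}w$. So either this input or the original one contracts by $b$.

If $k/N$ is even, the next $N$ steps are unconstrained, and we use that input. If $k/N$ is odd, they form one constrained interval, and we use sequence (ii). Its final state has squared norm at most $aw$, because that quantity is part of its cost. In both cases (\ref{res}) holds at $t=k+N$. The bound on $\Gamma_k$ follows from $K_0=\sigma+bK_N$ and $K_N=\sigma+aK_0$.

\emph{Tuning (B).} Take the input of Definition \ref{defcc}, with energy $E\le\eta w$. Stop it at a time $t\in(k,k+H]$ with
\[
\|x(t)\|^2\le(\sigma w-E)/H\le w .
\]
Then $x(t)\in B$, and the value of this plan is at most $\sigma w+K\sigma w/H=Kw$. Since $L\le H$, its energy plus its reserve is at most
\[
E+L(\sigma w-E)/H\le\eta w+L(\sigma-\eta)w/H=Lw .
\]
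This amount was reserved in every interval with $\sup I\ge k$, and the other intervals are unaffected. So (\ref{res}) holds at $t$.

(b) Let the optimal plan at time $k$ end at $t$. If $t>k+1$, its remainder is feasible at time $k+1$. If $t=k+1$, part (a) applies at $k+1$. Either way the next problem is feasible and (\ref{dec}) holds. The inputs applied so far always begin a sequence that satisfies (\ref{res}), so they are admissible. Summing (\ref{dec}) gives $G\le\Gamma_0$, and hence $x(k)\to0$. Finally, for any initial state in $B$ with $L\|x(0)\|^2\le C$, part (a) gives $\|x(k)\|^2\le\Gamma_0\le K_0\|x(0)\|^2$ for all $k\ge1$. This is Lyapunov stability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Put $\gamma=2\sigma+1$. For $s\le j\le e$, let $W_j(z)$ be the minimum of
\[
\sum_{i=j}^{e}\|z(i)\|^2+\mu\sum_{i=j}^{e-1}\|v(i)\|^2
\]
over trajectories of (\ref{dyn}) with $z(j)=z$ and inputs $v$. The square root of this expression is the norm of a linear function of $(z,v)$, and $\U$ is convex. Hence $\sqrt{W_j}$ is convex. Definition \ref{defcc} gives $W_j(z)\le(1+\sigma+(\mu-1)\eta)\|z\|^2\le\gamma\|z\|^2$ on $B$. Considering $z\in B$ and $z\notin B$ separately, we get
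\begin{equation}\label{sub}
W_j(z)\le\gamma R^2\quad\Longrightarrow\quad W_j(z)\le\gamma\|z\|^2 .
\end{equation}

\emph{The weights.} At most $Y/R^2$ times $j\in(s,e]$ have $x(j)\notin B$. Let $j_1<\dots<j_M=r$ be the first $M$ times in $(s,e]$ with $x(j)\in B$. Then $r\le e-2\sigma$. Put
\[
\alpha_j=\frac{\pi}{2M}\,\#\{i:j_i\le j\},\qquad\theta_j=\cos\alpha_j,\qquad S_j=1-\theta_j^2,\qquad p_j=\theta_{j-1}-\theta_j .
\]
Thus $\theta_j=1$ for $j<j_1$, $\theta_j=0$ for $j\ge r$, and $S_j$ is nondecreasing. Moreover $p_j=0$ unless $x(j)\in B$, and
\begin{equation}\label{cos}
0\le p_j\le\frac{\pi}{2M}\sqrt{S_j}.
\end{equation}

\emph{The plan.} Set $z(j_1)=x(j_1)$. For $j_1\le j<e$, let $v(j)$ be the first input of a minimizer for $W_j(z(j))$. Write $z^+(j)=\phi_j(z(j),v(j))$, and define $z(j+1)$ by
\begin{equation}\label{mix}
(1-\theta_{j+1})z(j+1)=(1-\theta_j)z^+(j)+p_{j+1}x(j+1).
\end{equation}
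This makes $z(j+1)$ a convex combination of $z^+(j)$ and $x(j+1)$. By dynamic programming,
\begin{equation}\label{dp}
W_{j+1}(z^+(j))=W_j(z(j))-\|z(j)\|^2-\mu\|v(j)\|^2 .
\end{equation}
Convexity and induction now give $W_j(z(j))\le\gamma R^2$ for $j_1\le j\le e$. Let $(\tilde x,\tilde u)$ equal $(x,u)$ before $j_1$, and from $j_1$ on set
\[
\tilde x(j)=\theta_jx(j)+(1-\theta_j)z(j),\qquad\tilde u(j)=\theta_ju(j)+(1-\theta_j)v(j).
\]
Then $\tilde u(j)\in\U$. By linearity and (\ref{mix}), $\tilde x$ is the trajectory of $\tilde u$.

\emph{The size of the correction.} Put
\[
Q_j=(1-\theta_j)^2W_j(z(j)),\qquad\ell_j=(1-\theta_j)^2\big(\|z(j)\|^2+\mu\|v(j)\|^2\big).
\]
By (\ref{sub}) and (\ref{dp}), $0\le Q_j-\ell_j\le2\sigma\ell_j$. Convexity of $\sqrt{W_{j+1}}$, applied to (\ref{mix}), gives
\[
\sqrt{Q_{j+1}}\le\sqrt{Q_j-\ell_j}+\sqrt\gamma\,p_{j+1}\|x(j+1)\| .
\]
Square this, using $(y+y')^2\le(1+\frac1{4\sigma})y^2+(1+4\sigma)y'^2$ and $(1+4\sigma)\gamma\le15\sigma^2$. We obtain
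\[
Q_{j+1}\le Q_j-\tfrac12\ell_j+15\sigma^2p_{j+1}^2\|x(j+1)\|^2 .
\]
Divide by $S_{j+1}\ge S_j>0$. Since $Q_j-\frac12\ell_j\ge0$, (\ref{cos}) yields
\[
\frac{Q_{j+1}}{S_{j+1}}\le\frac{Q_j}{S_j}-\frac{\ell_j}{2S_j}+\frac{15\pi^2\sigma^2}{4M^2}\|x(j+1)\|^2 .
\]
Likewise $Q_{j_1}/S_{j_1}\le\frac{15\pi^2\sigma^2}{4M^2}\|x(j_1)\|^2$, because $1-\theta_{j_1}=p_{j_1}$. Sum over $j_1\le j<r$ and use $S_r=1$:
\begin{equation}\label{key}
2Q_r+\sum_{j=j_1}^{r-1}\frac{\ell_j}{S_j}\le\frac{15\pi^2\sigma^2Y}{2M^2}\le\Delta .
\end{equation}

\emph{Cost and energy.} For $0\le\theta<1$ and any vectors $y,y'$, the Cauchy--Schwarz inequality gives
\[
\|\theta y+y'\|^2\le\|y\|^2+\frac{\|y'\|^2}{1-\theta^2}.
\]
Hence, for $j_1\le j<r$,
\begin{align*}
\|\tilde x(j)\|^2+\|\tilde u(j)\|^2&\le\|x(j)\|^2+\|u(j)\|^2+\ell_j/S_j,\\
\|\tilde u(j)\|^2&\le\|u(j)\|^2+\ell_j/(\mu S_j).
\end{align*}
From time $r$ on, $(\tilde x,\tilde u)=(z,v)$ is a minimizer for $W_r(z(r))=Q_r\le\gamma R^2$. This part contributes at most $Q_r$ to the cost and at most $Q_r/\mu$ to the energy. It contains $e-r+1\ge\gamma$ states, so some $t\in[r,e]$ has $\|\tilde x(t)\|^2\le Q_r/\gamma\le R^2$. For this $t$,
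\[
2\sigma\|\tilde x(t)\|^2\le Q_r,\qquad2\eta\|\tilde x(t)\|^2\le Q_r/\mu .
\]
Stop $\tilde u$ at $t$. Adding these bounds and using (\ref{key}) proves (\ref{l2a}) and (\ref{l2b}).
\end{proof}

\end{document}
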